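# Uniform moderate deviations for the kernel estimator of a nonrandom regression function under a finite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the logarithmic asymptotics of the uniform moderate deviations of the kernel estimator in the equispaced regression model. The errors are i.i.d. and centred, with an arbitrary law of finite positive variance. The kernel is Lipschitz, decays at least quadratically and is not one-sided. Every moderate speed is allowed, and the supremum may include the boundary. We deduce a necessary and sufficient condition for the uniform moderate deviations principle of Mokkadem and Pelletier, who assumed an exponential moment. We also obtain the principle at the critical speed $\log(1/h_n)$, nonquadratic principles for semiexponential errors, and an application to confidence bands.

**Résumé.** Nous déterminons le comportement logarithmique des déviations modérées uniformes de l'estimateur à noyau dans le modèle de régression à pas constant. Les erreurs sont i.i.d., centrées, de variance finie non nulle ; le noyau est lipschitzien, non unilatéral et à décroissance au moins quadratique. Nous en déduisons une condition nécessaire et suffisante pour le principe de déviations modérées uniforme, ainsi qu'une application aux bandes de confiance.

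## 1. Introduction

Suppose that we observe

$$Y_i=\mu(t_i)+\varepsilon_i,\qquad t_i=(i-1)/n,\qquad i=1,\dots,n, \tag{1}$$

where $\mu:[0,1]\to\mathbb R$ is unknown and the errors are independent copies of a centred variable $\varepsilon$ with variance $\sigma^2$. Given a kernel $K$ and a bandwidth $h_n\to0$, put

$$\mu_n(t)=\frac1{nh_n}\sum_{i=1}^nY_iK\Big(\frac{t-t_i}{h_n}\Big),\qquad I_n(t)=\frac1{nh_n}\sum_{i=1}^nK^2\Big(\frac{t-t_i}{h_n}\Big).$$

For $v_n\to\infty$ and $\mathcal T_n=[\rho_n,1-\rho_n]$, we study

$$X_n(t)=v_n\frac{\mu_n(t)-\mathbb E\mu_n(t)}{\sqrt{I_n(t)}},\qquad M_n=\sup_{t\in\mathcal T_n}|X_n(t)|, \tag{2}$$

and we write

$$a_n=\frac{nh_n}{v_n^2},\qquad b_n=\frac{nh_n}{v_n},\qquad \ell_n=\frac{\log(1/h_n)}{a_n},\qquad J(x)=\frac{x^2}{2\sigma^2}.$$

A sequence $(Z_n)$ obeys a large deviations principle (LDP) with speed $(a_n)$ and good rate function $I$ when $I\ge0$ has compact level sets and, for every Borel set $B$, all limit points of $a_n^{-1}\log\mathbb P(Z_n\in B)$ lie between $-\inf_{B^\circ}I$ and $-\inf_{\overline B}I$. An LDP for the magnified errors (2) is called a moderate deviations principle (MDP) for $\mu_n$.

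Mokkadem and Pelletier (2016, Theorem 2) proved that $(M_n)$ obeys the LDP with speed $(a_n)$ and rate function $J$. They assume that $\mathbb Ee^{c|\varepsilon|}<\infty$ for some $c>0$, that $\ell_n\to0$ and $v_n/(nh_n^2)\to0$, and that $\rho_n/h_n\to\infty$ fast enough. For kernel estimators built from i.i.d. samples, related principles are due to Gao (2003), Mokkadem and Pelletier (2006) and Mokkadem *et al.* (2008). Stadtmüller (1986) found the limit law of the supremum in model (1), and Chan and Lai (2006) give sharp approximations for maxima of asymptotically Gaussian fields.

For a single sum, much is known without exponential moments. Ledoux (1992) and Eichelsbacher and Löwe (2003) characterized the MDP in the i.i.d. case, and Merlevède and Peligrad (2009) gave sufficient conditions for triangular arrays. Peligrad *et al.* (2014) and Sang and Xiao (2018) treat weighted sums, including regression estimators at a fixed point, under moment or regular variation assumptions. For semiexponential laws, the competition between Gaussian behaviour and large summands was described by Nagaev (1969), Brosset *et al.* (2022) and Klein *et al.* (2020). Gantert *et al.* (2014) identified the role of the largest weight, and Lanzinger and Stadtmüller (2000) studied strong laws for maximal increments.

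The purpose of this paper is to compute $\log\mathbb P(M_n>x)$, up to $o(a_n)$, for every centred error law of finite positive variance. The tail of $\varepsilon$ may be arbitrarily irregular, the sequences need only satisfy $h_n\to0$, $v_n\to\infty$ and $a_n\to\infty$, and $\rho_n$ may vanish. For the kernels described in (A1) below, we obtain the following.

- The exponent is given by an explicit minimization over a Gaussian displacement and finitely many large errors. For compactly supported kernels, the same quantity gives the doubly exponential order of the lower tail (Theorem 1).
- The conclusion of Mokkadem and Pelletier holds if and only if $\ell_n\to0$ and the tail condition (6) is satisfied. If $\ell_n\to\ell\in\,]0,\infty[$, the same condition characterizes the LDP with rate $J-\ell$ on $[\sigma\sqrt{2\ell},\infty[$ and infinite rate below (Theorem 2).
- For semiexponential errors at their transition speed, the rate function is not quadratic and can be governed by the boundary of $[0,1]$ (Theorem 3).

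To our knowledge, these results on $M_n$ are new. All of them are at the logarithmic scale. We borrow from the work on semiexponential sums the splitting of the errors at the level $v_n$ (see Brosset *et al.* (2022)). Regularity of the tail is replaced by an exponential moment bound for the cost of the large errors (Lemma 3), which holds for every law of finite variance.

Section 2 contains the statements and an application to confidence bands. The proofs are in Section 3.

## 2. Assumptions and Main Results

We work under the following assumptions.

**(A1)** $K$ is Lipschitz, $\sup_z(1+|z|)^2|K(z)|<\infty$, and $K$ vanishes identically on neither of the half-lines $]-\infty,0]$ and $[0,\infty[$.

**(A2)** The law of $\varepsilon$ does not depend on $n$, $\mathbb E\varepsilon=0$, and $0<\sigma^2<\infty$.

**(A3)** $h_n\to0$, $v_n\to\infty$, $a_n\to\infty$, $0\le\rho_n\le1/4$, and $\rho_n/h_n\to r\in[0,\infty]$.

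The kernel may change sign. Nothing is required of $\mu$ as long as the estimator is centred at its mean.

### 2.1. Moderate deviations principles

Near an endpoint of $[0,1]$, only part of the kernel is used. For $\tau\in[0,\infty]$, let $H$ be $]-\infty,\tau]$ or $[-\tau,\infty[$, with $H=\mathbb R$ if $\tau=\infty$, and put $K_H=K\mathbf 1_H/\|K\mathbf 1_H\|_2$. Let $\mathcal G_r$ be the set of all the *profiles* $\pm K_H$ with $\tau\ge r$, and let $\kappa_r=\sup_{g\in\mathcal G_r}\|g\|_\infty$. Thus $\mathcal G_\infty=\{\pm K/\|K\|_2\}\subset\mathcal G_r$ and $0<\kappa_\infty\le\kappa_r<\infty$.

The *cost* of an error of size $u$, $|u|>v_n$, is

$$c_n(u)=-\log\big(v_n^2\,\mathbb P(\varepsilon/u\ge1)\big). \tag{3}$$

A *configuration* consists of a profile $g\in\mathcal G_r$, a number $w\ge0$, and $k\ge0$ pairs $(u_l,s_l)$ with $|u_l|>v_n$ and $s_l\in\mathbb R$. Taking the infimum over all configurations, we set

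$$R_{n,r}(x)=\inf\Big\{J(w)+\frac1{a_n}\sum_{l=1}^kc_n(u_l)\ :\ w+\frac1{b_n}\sum_{l=1}^ku_l\,g(s_l)\ge x\Big\}, \tag{4}$$

$$\Phi_n(x)=\min\big\{R_{n,\infty}(x)-\ell_n,\ R_{n,r}(x)\big\}. \tag{5}$$

The first term in (5) accounts for the roughly $1/h_n$ interior windows, and the second for the windows near the endpoints.

**Theorem 1 (Uniform deviations under a finite variance).** *Assume (A1)–(A3), and let $x>0$.*

*(i) We have*
$$\frac1{a_n}\log\mathbb P(M_n>x)=-\max\{\Phi_n(x),0\}+o(1).$$

*(ii) If moreover $K$ has compact support, then*
$$\frac1{a_n}\log\big(-\log\mathbb P(M_n\le x)\big)=-\Phi_n(x)+o(1).$$

The large errors turn out to play no role in (4) exactly when

$$\omega_n:=\inf_{v_n<u\le b_n}\ \frac{v_n}{u}\,\log\frac1{v_n^2\,\mathbb P(|\varepsilon|\ge u)}\longrightarrow\infty. \tag{6}$$

For $\ell\ge0$, put $J_\ell(x)=J(x)-\ell$ if $x\ge\sigma\sqrt{2\ell}$, and $J_\ell(x)=\infty$ if $0\le x<\sigma\sqrt{2\ell}$.

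**Theorem 2 (Characterization of the quadratic MDP).** *Assume (A1)–(A3).*

*(i) Let $\ell\in[0,\infty[$. The sequence $(M_n)$ obeys the LDP on $\mathbb R^+$ with speed $(a_n)$ and good rate function $J_\ell$ if and only if $\ell_n\to\ell$ and (6) holds.*

*(ii) Let $t\in\,]0,1[$. The sequence $(X_n(t))$ obeys the LDP on $\mathbb R$ with speed $(a_n)$ and good rate function $J$ if and only if (6) holds.*

An exponential moment implies (6), so Theorem 2 contains Theorems 1 and 2 of Mokkadem and Pelletier (2016). It shows that their condition $\ell_n\to0$ is necessary for the uniform principle with rate $J$. It also shows that $v_n/(nh_n^2)\to0$ and the trimming of the boundary can be dropped. If $\ell_n\to\infty$, Theorem 1 rules out any good rate function at speed $(a_n)$.

Part (ii) is a by-product. Condition (6) has the form of the sufficient conditions of Merlevède and Peligrad (2009, Theorem 3 and Comment 6) for a single sum.

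**Remark 1.** If $(v_n)$ and $(b_n)$ are nondecreasing and $b_{n+1}/b_n$ is bounded, then (6) is equivalent to the Ledoux-type condition

$$a_n^{-1}\log\big(nh_n\,\mathbb P(|\varepsilon|\ge b_n)\big)\to-\infty. \tag{7}$$

This is proved in Section 3.2.4. Markov's inequality also gives (6) in each of the following cases:

- $\mathbb Ee^{c|\varepsilon|^\alpha}<\infty$ for some $c>0$ and $\alpha\in\,]0,1]$, and $a_n=o\big((nh_n)^{\alpha/(2-\alpha)}\big)$;
- all the moments of $\varepsilon$ are finite, and $a_n=O(\log v_n)$.

When (6) fails, other rate functions appear.

**Theorem 3 (Semiexponential errors).** *Assume (A1)–(A3) and $\ell_n\to\ell<\infty$. Suppose that $Q(u)=-\log\mathbb P(|\varepsilon|\ge u)$ is regularly varying at infinity with index $\alpha\in\,]0,1[$, and that $Q(b_n)/a_n\to q\in\,]0,\infty[$. Put*

$$\Psi_\kappa(x)=\min_{0\le y\le x}\big\{J(x-y)+q\,(y/\kappa)^\alpha\big\},$$

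*and define $x_0$ by $\Psi_{\kappa_\infty}(x_0)=\ell$. Then $(M_n)$ obeys the LDP on $\mathbb R^+$ with speed $(a_n)$ and the good rate function equal to $\min\{\Psi_{\kappa_\infty}-\ell,\ \Psi_{\kappa_r}\}$ on $[x_0,\infty[$ and to $\infty$ on $[0,x_0[$.*

Up to scaling, $\Psi_1$ is the transition rate of Brosset *et al.* (2022) for a single sum. If $K$ is even and nonincreasing on $\mathbb R^+$, then $\kappa_0=\sqrt2\,\kappa_\infty$. Since $\Psi_\kappa(x)\sim q(x/\kappa)^\alpha$ at infinity, the boundary term then determines the rate over $[0,1]$ for all large $x$. In Theorem 2, by contrast, the boundary has no effect.

**Remark 2.** Suppose that $\mathbb P(|\varepsilon|\ge u)=u^{-\beta+o(1)}$ with $\beta>2$, that $h_n=n^{-s}$ with $0<s<1$, and that $a_n=\log n$. Every large error costs at least $(\beta-2+o(1))\log v_n$. One error of order $b_n$, with a suitable sign, costs this much and suffices to reach $x$. Theorem 1 therefore gives

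$$\frac{\log\mathbb P(M_n>x)}{\log n}\to-\Big(\min\Big\{J(x),\frac{(\beta-2)(1-s)}2\Big\}-s\Big)^+.$$

To centre the estimator at $\mu$, we add the following assumption.

**(A4)** $\int K=1$, $\int zK(z)\,dz=0$, and $\sup_z|z|^m|K(z)|<\infty$ for some $m>3$. The function $\mu$ has a Lipschitz derivative on $[0,1]$. Moreover $\rho_n>0$, $v_nh_n^2\to0$ and $v_n(h_n/\rho_n)^{m-1}\to0$.

**Corollary 1.** *If (A4) is added to their assumptions, Theorems 1, 2(i) and 3 remain true when $M_n$ is replaced by*
$$\widetilde M_n=v_n\sup_{t\in\mathcal T_n}\frac{|\mu_n(t)-\mu(t)|}{\sqrt{I_n(t)}}.$$

### 2.2. Application to confidence bands

Let
$$\hat\sigma_n^2=\frac2{3(n-2)}\sum_{i=2}^{n-1}\Big(\tfrac12Y_{i-1}+\tfrac12Y_{i+1}-Y_i\Big)^2$$
be the variance estimator of Gasser *et al.* (1986). For $\delta>0$, consider the band

$$\mathcal C_n=\Big\{f:\ |f(t)-\mu_n(t)|\le\delta\hat\sigma_n\sqrt{I_n(t)}/v_n\ \text{ for all }t\in\mathcal T_n\Big\}.$$

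Mokkadem and Pelletier (2016, Proposition 2) computed its logarithmic level when $\ell_n\to0$ and $\mathbb Ee^{c\varepsilon^2}<\infty$. Both conditions can be relaxed.

**Proposition 1.** *Assume (A1)–(A4), (6) and $\ell_n\to\ell<\infty$. If $\delta^2>2\ell$, then*
$$a_n^{-1}\log\mathbb P(\mu\notin\mathcal C_n)\to-(\delta^2/2-\ell).$$
*If $\delta^2<2\ell$, then $\mathbb P(\mu\in\mathcal C_n)\to0$.*

For instance, take $h_n=n^{-s}$ with $1/5\le s<1$, $a_n=\log n$ and $\rho_n$ a positive constant, and suppose that $\varepsilon$ has all its moments. For $\delta^2>2s$, the band then misses $\mu$ with probability $n^{s-\delta^2/2+o(1)}$.

## 3. Proofs

We drop the index $n$ from $h,v,a,b,\rho$, put $N=nh=av^2=bv$, and take $n$ large. The positive constants $C,c$ do not depend on $n$. All $o(1)$ terms are deterministic and uniform in the points and indices involved. A probability is *negligible* if it is $O(e^{-Aa})$ for every $A$.

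Let $p=\mathbb P(|\varepsilon|>v)$. By (A2), $v^2p\to0$, so we can fix integers $\gamma=\gamma_n\to\infty$ such that

$$v^2p\le e^{-\gamma},\qquad\gamma\le\min\{a,h^{-1/2}\}. \tag{8}$$

In particular, $c_n\ge\gamma$. Taking $k=0$ in (4), and then replacing $w$ by $w+\eta$, we see that

$$0\le R_{n,r}\le R_{n,\infty}\le J,\qquad 0\le\sqrt{R_{n,r}(x+\eta)}-\sqrt{R_{n,r}(x)}\le\frac{\eta}{\sigma\sqrt2}. \tag{9}$$

The last bound also holds for $R_{n,\infty}$. Hence $R_{n,r}$, $R_{n,\infty}$ and $\Phi_n$ are locally Lipschitz, uniformly in $n$.

*Weights and windows.* Put $z_i(t)=(t-t_i)/h$ and $g_i(t)=K(z_i(t))/\sqrt{I_n(t)}$. Then $\sum_ig_i(t)^2=N$ and $X_n(t)=b^{-1}\sum_ig_i(t)\varepsilon_i$. For $0\le j\le1/h$, set

$$U_j=[jh,(j+1)h[\,\cap\,[0,1],\qquad B_j=\{i:t_i\in U_j\},\qquad D_j=\bigcup_{|k-j|\le\gamma}B_k.$$

Then $\#B_j\le2N$ and $\#D_j\le6\gamma N$. We call the cell $U_j$ *interior* if $U_j\subset[\gamma h,1-\gamma h]$. There are at most $2/h$ cells, and only $O(\gamma)=e^{o(a)}$ of them are not interior.

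*Splitting the errors.* Let the variables $\xi_i,\zeta_i$ be all independent, where $\xi_i$ has the law of $\varepsilon$ given $|\varepsilon|\le v$, and $\zeta_i$ has the law of $\varepsilon\mathbf 1_{|\varepsilon|>v}$. We may assume that $\varepsilon_i=\zeta_i+\xi_i\mathbf 1_{\zeta_i=0}$. Put $\bar\xi_i=\xi_i-\mathbb E\xi_i$. By (A2) and dominated convergence,

$$v\,\mathbb E|\zeta_1|\to0,\qquad v\,\mathbb E\xi_1\to0,\qquad\mathbb E\bar\xi_1^2\to\sigma^2,\qquad\mathbb E|\bar\xi_1|^3=o(v).$$

For a set $D$ of indices, let $X_D(t)$, $G_D(t)$ and $S_D(t)$ be the sums over $i\in D$ of $b^{-1}g_i(t)\varepsilon_i$, $b^{-1}g_i(t)\bar\xi_i$ and $b^{-1}g_i(t)\zeta_i$ respectively. We write $G$ for $G_{\{1,\dots,n\}}$. With the convention $c_n(0)=0$, put

$$\Gamma_D=\frac1a\sum_{i\in D}c_n(\zeta_i),\qquad\nu_D=\#\{i\in D:\zeta_i\ne0\},\qquad W_k=\frac1b\sum_{i\in B_k}|\zeta_i|.$$

Note that $\nu_D/a\le\Gamma_D/\gamma$. Moreover $\mathbb EW_k\le2v\,\mathbb E|\zeta_1|$ and $\operatorname{Var}W_k\le2\sigma^2/a$, so that $\max_k\mathbb EW_k^2\to0$.

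### 3.1. Proof of Theorem 1

The proof rests on four lemmas. In the first one, $\beta$ denotes a number that does not depend on $i$ and tends to $1$ uniformly.

**Lemma 1.** *(i) $I_n$ is bounded and bounded away from zero on $[0,1]$. For $t\in U_j$, $i\in B_k$ and $s\in[0,1]$,*
$$|g_i(t)|\le C(1+|k-j|)^{-2},\qquad|g_i(t)-g_i(s)|\le C|t-s|/h.$$

*(ii) For every $t\in\mathcal T_n$, there is $g\in\mathcal G_r$ such that $g_i(t)=\beta g(z_i(t))$ for all $i$. For every $t$ in an interior cell, this holds with $g=K/\|K\|_2$.*

*(iii) For every $K_H\in\mathcal G_r$, there is $t\in\mathcal T_n$ such that $g_i(t)=\beta K_H(z_i(t))$ whenever $z_i(t)\in H$, and such that $H\cap[-\frac1{2h},\frac1{2h}]\subset[\frac{t-1}h,\frac th]$.*

Part (i) gives $\sum_i|g_i(t)|\le CN$. Since $\varepsilon_i-\bar\xi_i=\zeta_i-\xi_i\mathbf 1_{\zeta_i\ne0}+\mathbb E\xi_i$, it follows that, for $t\in U_j$,

$$|X_D(t)-G_D(t)-S_D(t)|\le C\nu_D/a+o(1), \tag{10}$$

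$$|X_D(t)-G_D(t)|\le C\sum_{k:\,B_k\cap D\ne\emptyset}\frac{W_k}{(1+|k-j|)^2}+o(1). \tag{11}$$

**Lemma 2.** *(i) For any choice of $j=j(n)$ and $t=t(n)\in U_j$, both $G(t)$ and $G_{D_j}(t)$ obey the LDP with speed $a$ and rate function $J$.*

*(ii) For each $w>0$, uniformly in $j$, we have $\mathbb P(\sup_{U_j}|G_{D_j}|\ge w)\le e^{-a(J(w)+o(1))}$, and $\mathbb P(\sup_{U_j}|G_{D_j^c}|\ge w)$ is negligible.*

**Lemma 3.** *(i) If $\#D\le6\gamma N$, then $\mathbb P(\Gamma_D\ge y)\le e^{-a(y+o(1))}$, uniformly for bounded $y\ge0$.*

*(ii) For each $y>0$, $\mathbb P(\max_kW_k\ge2y/\kappa_\infty)\le e^{a(\ell_n-R_{n,\infty}(y)+o(1))}$.*

**Lemma 4.** *Let $x>0$.*

*(i) Uniformly in $j$,*
$$\mathbb P\Big(\sup_{U_j\cap\mathcal T_n}|X_{D_j}|>x\Big)\le e^{-a(R_{n,r}(x)+o(1))}.$$
*If $U_j$ is interior, $R_{n,r}$ may be replaced by $R_{n,\infty}$.*

*(ii) Uniformly over interior cells $U_j$ and $t\in U_j$,*
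$$\mathbb P(|X_{D_j}(t)|>x)\ge e^{-a(R_{n,\infty}(x)+o(1))}.$$
*Moreover,*
$$\max_j\sup_{t\in U_j\cap\mathcal T_n}\mathbb P(|X_{D_j}(t)|>x)\ge e^{-a(R_{n,r}(x)+o(1))}.$$

We prove the lemmas in Sections 3.1.1–3.1.4 and the theorem in Section 3.1.5.

#### 3.1.1. Proof of Lemma 1

The points $z_i(t)$ form a grid of mesh $1/N$ in $[(t-1)/h,t/h]$. The function $K^2$ has bounded variation, because its derivative $2KK'$ is integrable. Hence, uniformly in $t$,

$$I_n(t)=\int_{(t-1)/h}^{t/h}K^2+O(1/N). \tag{12}$$

With (A1), this gives the bounds on $I_n$ and on $|g_i(t)|$. Since $\sum_i|K(z_i(t))|\le CN$ and $K$ is Lipschitz, we have $|I_n(t)-I_n(s)|\le C|t-s|/h$, and (i) follows.

The map $\tau\mapsto\int_{-\infty}^\tau K^2$ is positive and continuous on the compact space $[0,\infty]$. For $t\le1/2$, (12) shows that $I_n(t)$ is its value at $t/h$, up to $o(1)$. For (ii), take $H=\,]-\infty,\max\{r,t/h\}]$, or $H=\mathbb R$ if the cell is interior. For (iii), given $H=\,]-\infty,\tau]$, take $t=\min\{\max\{\tau h,\rho\},1/2\}$. In each case $\beta=\|K\mathbf 1_H\|_2/\sqrt{I_n(t)}$ tends to $1$ uniformly, because $\rho/h\to r$. The right endpoint is treated in the same way. ∎

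#### 3.1.2. Proof of Lemma 2

Since $|\bar\xi_1|\le2v$ and $\mathbb E|\bar\xi_1|^3=o(v)$, Taylor's formula gives, for uniformly bounded numbers $d_i$,

$$\frac1a\log\mathbb E\exp\Big(\frac1v\sum_id_i\bar\xi_i\Big)=\Big(\frac{\sigma^2}2+o(1)\Big)\frac1N\sum_id_i^2. \tag{13}$$

Recall that $a/b=1/v$. By Lemma 1, $\sum_{i\notin D_j}g_i(t)^2=o(N)$ for $t\in U_j$. Part (i) thus follows from the Gärtner–Ellis theorem (Dembo and Zeitouni (1998), Theorem 2.3.6). Chernoff's bound shows likewise that $\mathbb P(|G_{D_j^c}(t)|\ge w)$ is negligible, uniformly in $t\in U_j$.

We pass to suprema by chaining. Let $D$ be arbitrary and $|t-s|\le2^{-k}h$. By Lemma 1, the numbers $d_i=\pm2^{k/2}(g_i(t)-g_i(s))\mathbf 1_D(i)$ satisfy $|d_i|\le C$ and $\sum d_i^2\le CN$, with $C$ independent of $k$. By (13),

$$\mathbb P\big(|G_D(t)-G_D(s)|>2^{-k/4}\big)\le2e^{a(C-2^{k/4})}.$$

For $t\in U_j$, let $\pi_k(t)$ be the largest point of $jh+2^{-k}h\mathbb Z$ not exceeding $t$. There are at most $2^k$ pairs $(\pi_{k-1}(t),\pi_k(t))$, and $G_D$ is continuous. Therefore

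$$\sup_{t\in U_j}|G_D(t)-G_D(\pi_{k_0}(t))|\le\sum_{k>k_0}2^{-k/4}$$

outside an event of probability at most

$$\sum_{k>k_0}2^{k+1}e^{a(C-2^{k/4})}\le C'e^{a(C-2^{k_0/4}/2)}.$$

Apply the pointwise bounds at the at most $2^{k_0}$ values of $\pi_{k_0}$. Letting $n\to\infty$ and then $k_0\to\infty$ gives (ii). ∎

#### 3.1.3. Proof of Lemma 3

Put $F(u)=\mathbb P(\varepsilon/u\ge1)$. Whatever the law of $\varepsilon$, we have $\mathbb P(\varepsilon>v,\ F(\varepsilon)\le s)\le\min\{s,p\}$, and the same bound holds with $\varepsilon<-v$. Hence, for $0<\theta<1$,

$$\mathbb E\big[e^{\theta c_n(\zeta_1)}\mathbf 1_{\zeta_1\ne0}\big]\le2\int_0^p(v^2s)^{-\theta}ds\le\frac{2e^{-(1-\theta)\gamma}}{(1-\theta)v^2}.$$

By independence,

$$\log\mathbb Ee^{\theta a\Gamma_D}\le\frac{12\,a\,\gamma e^{-(1-\theta)\gamma}}{1-\theta}=o(a).$$

Markov's inequality gives (i) on letting $\theta\to1$.

Suppose that $W_k\ge2y/\kappa_\infty$. Then, for one of the two signs, the $\zeta_i$ of that sign with $i\in B_k$ have a sum of modulus at least $yb/\kappa_\infty$. Place them all at a point where $|K|$ is maximal, choose the appropriate profile in $\mathcal G_\infty$, and take $w=0$. This configuration reaches the level $y$, so $\Gamma_{B_k}\ge R_{n,\infty}(y)$. Part (ii) follows from (i) and a union bound. ∎

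#### 3.1.4. Proof of Lemma 4

*Upper bound.* Let $R=R_{n,\infty}$ if $U_j$ is interior, and $R=R_{n,r}$ otherwise. Put $Z=\sup_{U_j}|G_{D_j}|$ and $\Gamma=\Gamma_{D_j}$. We claim that the event in (i) implies

$$J(Z)+\Gamma\ge R(x)-o(1). \tag{14}$$

This is clear from (9) if $\Gamma>J(x)$. Otherwise $\nu_{D_j}/a\le J(x)/\gamma$, and (10) gives $Z+|S_{D_j}(t)|\ge x-o(1)$ for some $t\in U_j\cap\mathcal T_n$. Take $g$ and $\beta$ from Lemma 1(ii). The number $w=Z/\beta$, the pairs $(\zeta_i,z_i(t))$ with $i\in D_j$ and $\zeta_i\ne0$, and one of the profiles $\pm g$ form a configuration that reaches $(x-o(1))/\beta$. Now (14) follows from (9).

The variables $Z$ and $\Gamma$ are independent. For fixed $\eta>0$ and bounded $y\ge0$, Lemmas 2(ii) and 3(i) give

$$\mathbb P(J(Z)+\Gamma\ge y)\le\sum_{0\le l\le y/\eta}\mathbb P(J(Z)\ge l\eta)\,\mathbb P(\Gamma\ge y-(l+1)\eta)\le e^{-a(y-\eta+o(1))}.$$

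Since $\eta$ is arbitrary, (i) follows.

*Lower bound.* Let $R=R_{n,\infty}$ for the first assertion of (ii), and $R=R_{n,r}$ for the second. Fix $\eta\in\,]0,1/2[$ and define $y$ by $(1-\eta)(y-\eta)=x+\eta$. Choose a configuration that reaches $y$ and whose value in (4) is at most $R(y)+\eta$. Then $w$ is bounded and $k\le Ca/\gamma=o(a)$.

We first modify this configuration. Put $A=2y/\kappa_\infty$.

- If $\sum|u_l|>Ab$, keep only the $u_l$ of the dominant sign and place them as in the proof of Lemma 3(ii), with $w=0$.
- Otherwise, delete the pairs for which $u_lg(s_l)<\eta|u_l|/A$.

In both cases the value does not increase, and the new configuration satisfies

$$w+\frac1b\sum_lu_lg(s_l)\ge y-\eta,\qquad\operatorname{sgn}(u_l)\,g(s_l)\ge\min\{\eta/A,\kappa_\infty\}.$$

Write $g=\chi K_H$ with $\chi=\pm1$. By (A1), the $s_l$ belong to $H$ and remain in a bounded set. As $K$ is Lipschitz, there is $\delta>0$, independent of $n$ and $l$, such that $s_l$ is an endpoint of an interval $V_l\subset H$ of length $\delta$ on which

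$$\operatorname{sgn}(u_l)\,g\ge(1-\eta/2)\,|g(s_l)|.$$

For the first assertion, $H=\mathbb R$ and $t$ is any point of an interior cell. For the second, take $t$ from Lemma 1(iii). Let $U_j$ be the cell containing $t$. For each $l$, at least $\delta N/2$ indices $i$ satisfy $z_i(t)\in V_l$, and all of them belong to $D_j$. Since $k\lceil v^2\rceil=o(N)$, we can select pairwise disjoint sets $F_1,\dots,F_k$, where $F_l$ consists of $\lceil v^2\rceil$ such indices.

Let $\mathcal A$ be the event that each $F_l$ contains exactly one index with $\zeta_i\ne0$, that this $\zeta_i$ satisfies $\zeta_i/u_l\ge1$, and that all the other $\zeta_i$, $i\in D_j$, vanish. By (8), $p\,\#D_j\le6a\gamma e^{-\gamma}=o(a)$, so

$$\mathbb P(\mathcal A)\ge(1-p)^{\#D_j}\prod_lv^2\,\mathbb P(\varepsilon/u_l\ge1)=\exp\Big(-\sum_lc_n(u_l)-o(a)\Big).$$

On $\mathcal A$, we have $\nu_{D_j}=o(a)$ and $\chi S_{D_j}(t)\ge(1-\eta)b^{-1}\sum_lu_lg(s_l)$.

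The event $\{\chi G_{D_j}(t)>w\}$ is independent of $\mathcal A$. Lemma 2(i), applied along subsequences on which $w$ converges, shows that its probability is at least $e^{-a(J(w)+o(1))}$. On the intersection of the two events, (10) gives $\chi X_{D_j}(t)\ge x+\eta-o(1)$. Thus

$$\mathbb P(|X_{D_j}(t)|>x)\ge e^{-a(R(y)+\eta+o(1))}.$$

Since $y\to x$ as $\eta\to0$, we conclude by (9). ∎

#### 3.1.5. Proof of Theorem 1

*Upper bound in (i).* By (11), for $t\in U_j$,

$$|X_n(t)-X_{D_j}(t)|\le|G_{D_j^c}(t)|+\frac C\gamma\max_kW_k+o(1). \tag{15}$$

For $0<\eta<x/2$, it follows that

$$\mathbb P(M_n>x)\le\sum_j\mathbb P\Big(\sup_{U_j\cap\mathcal T_n}|X_{D_j}|>x-2\eta\Big)+\sum_j\mathbb P\Big(\sup_{U_j}|G_{D_j^c}|>\eta\Big)+\mathbb P\Big(\max_kW_k\ge\frac{2x}{\kappa_\infty}\Big).$$

By Lemma 4(i), the first sum is at most $e^{-a(\Phi_n(x-2\eta)+o(1))}$. By Lemmas 2(ii) and 3(ii), each of the other two terms is at most $e^{a(\ell_n-R_{n,\infty}(x)+o(1))}$. We let $\eta\to0$ and use (9).

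*Lower bound in (i).* We can find at least $c/(\gamma h)=e^{a(\ell_n+o(1))}$ points of $[1/4,3/4]$ whose windows $D_j$ are pairwise disjoint. Their cells are interior. Fix $y>0$, and use either this family or a single point provided by the second assertion of Lemma 4(ii). We obtain points $t^{(l)}\in\mathcal T_n$, with disjoint windows $D^{(l)}$, such that the independent events $E_l=\{|X_{D^{(l)}}(t^{(l)})|>y\}$ satisfy

$$\Sigma:=\sum_l\mathbb P(E_l)\ge e^{-a(\Phi_n(y)+o(1))}. \tag{16}$$

Take $y=x+\eta$. The variable $X_n(t^{(l)})-X_{D^{(l)}}(t^{(l)})$ is centred, independent of $E_l$, and of variance at most $\sigma^2/a$. Let $L$ be the number of $l$ for which $E_l$ occurs and this variable has modulus at most $\eta$. Then $\mathbb EL\ge\Sigma/2$ and

$$\mathbb EL^2\le\mathbb E\Big(\sum_l\mathbf 1_{E_l}\Big)^2\le\Sigma+\Sigma^2.$$

Therefore

$$\mathbb P(M_n>x)\ge\mathbb P(L>0)\ge\frac{(\mathbb EL)^2}{\mathbb EL^2}\ge\frac18\min\{1,\Sigma\}.$$

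Letting $\eta\to0$ completes the proof of (i).

*Proof of (ii).* If $K$ has compact support, then $X_n=X_{D_j}$ on $U_j$. With $y=x$ in (16), we get

$$\mathbb P(M_n\le x)\le\prod_l(1-\mathbb P(E_l))\le e^{-\Sigma}.$$

For the reverse bound we use the Lovász local lemma (Alon and Spencer (2008), Lemma 5.1.1). It states the following. Suppose that each event $A_j$ is independent of the family of all the other events whose index lies outside a set $\mathcal N_j$, and that numbers $y_j\in[0,1[$ satisfy $\mathbb P(A_j)\le y_j\prod_{k\in\mathcal N_j}(1-y_k)$. Then $\mathbb P(\bigcap_jA_j^c)\ge\prod_j(1-y_j)$.

Take $A_j=\{\sup_{U_j\cap\mathcal T_n}|X_n|>x\}$. The sets $\mathcal N_j$ can be chosen of bounded size. By (11), Lemma 2(ii) and $\max_k\mathbb EW_k\to0$, we have $\max_j\mathbb P(A_j)\to0$. The lemma therefore applies with $y_j=2\mathbb P(A_j)$. Together with Lemma 4(i), it gives

$$-\log\mathbb P(M_n\le x)\le4\sum_j\mathbb P(A_j)\le e^{-a(\Phi_n(x)+o(1))}.\qquad∎$$

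### 3.2. Proof of Theorems 2 and 3

Both theorems use the following lemma, in which $K$ need not have compact support.

**Lemma 5.** *Suppose that $\ell_n\to\ell<\infty$, and that $R_{n,\infty}\to\Psi$ and $R_{n,r}\to\Psi^*$ pointwise. Suppose that $\Psi$ and $\Psi^*$ are increasing bijections of $\mathbb R^+$, and let $x_0=\Psi^{-1}(\ell)$. Then $(M_n)$ obeys the LDP with speed $a$ and the good rate function $I$ equal to $\min\{\Psi-\ell,\Psi^*\}$ on $[x_0,\infty[$ and to $\infty$ on $[0,x_0[$.*

#### 3.2.1. Proof of Lemma 5

Let $x<x_0$, and choose $\eta>0$ such that $y=x+2\eta<x_0$. In (16) we then have $\Sigma\ge e^{ca}$. Fix $A>0$. By (15), the event $\{M_n\le x\}$ implies one of the following:

- no $E_l$ occurs;
- $\sup_{U_j}|G_{D_j^c}|>\eta$ for some $j$;
- $\max_kW_k\ge A$.

The first event has probability at most $e^{-\Sigma}$. The second has negligible probability, since $1/h=e^{O(a)}$. The third has probability at most $e^{a(\ell-\Psi(\kappa_\infty A/2)+o(1))}$. As $A$ is arbitrary, $\mathbb P(M_n\le x)$ is negligible.

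For $x>x_0$, Theorem 1(i) gives $a^{-1}\log\mathbb P(M_n>x)\to-I(x)$. On $[x_0,\infty[$, the function $I$ is continuous and increases strictly from $0$ to $\infty$. The two tail estimates thus yield the upper bound for closed sets. They also give $a^{-1}\log\mathbb P(x<M_n\le x')\to-I(x)$ for $x_0<x<x'$, which yields the lower bound for open sets. ∎

#### 3.2.2. Proof of Theorem 2

*Sufficiency.* By the definition of $\omega_n$ and the monotonicity of the tail, $c_n(u)\ge a\,\omega_n\min\{|u|/b,1\}$ for $|u|>v$. Hence, under (6),

$$\frac1a\sum_lc_n(u_l)\ge\omega_n\min\Big\{\frac1b\sum_l|u_l|,\,1\Big\}. \tag{17}$$

Configurations of bounded value therefore satisfy $\sum|u_l|=o(b)$, so $R_{n,r}$ and $R_{n,\infty}$ both tend to $J$. Lemma 5 gives the LDP in (i).

For (ii), fix $\eta>0$. By (17) and Lemma 3(i),

$$\epsilon_n:=\max_k\mathbb P(W_k>\eta)\ \text{ is negligible}. \tag{18}$$

Let $t\in U_j$ and $d_k=1+|k-j|$. Since $\mathbb EW_k^2\le1$,

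$$\mathbb P(W_k>\eta d_k^{3/4})\le\min\{\epsilon_n,\ \eta^{-2}d_k^{-3/2}\}\le\epsilon_n^{1/4}\eta^{-3/2}d_k^{-9/8}.$$

The sum of these bounds over $k$ is negligible. Outside the union of these events, (11) gives $|X_n(t)-G(t)|\le C\eta+o(1)$. Thus $X_n(t)$ and $G(t)$ are exponentially equivalent, and we conclude by Lemma 2(i) and Theorem 4.2.13 of Dembo and Zeitouni (1998).

*Necessity.* Suppose that (6) fails. Along a subsequence, there is then $u\in\,]v,b]$ such that $\min\{c_n(u),c_n(-u)\}\le Cu/v$. Place $\lceil xb/(\kappa_\infty u)\rceil$ copies of the cheaper of $\pm u$ at a maximum of $|K|$. Along this subsequence, we obtain

$$R_{n,\infty}(x)\le C(1+x/\kappa_\infty)\qquad\text{for all }x>0.$$

By Theorem 1(i), $\limsup a^{-1}\log\mathbb P(M_n>x)\ge-C(1+x/\kappa_\infty)$. For large $x$, this contradicts the LDP in (i).

For fixed $t\in\,]0,1[$, the cell $U_j$ containing $t$ is eventually interior. Independence and Chebyshev's inequality give

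$$\mathbb P(|X_n(t)|>x)\ge\tfrac12\,\mathbb P(|X_{D_j}(t)|>x+1).$$

Lemma 4(ii) then contradicts the LDP in (ii) in the same way.

Finally, suppose that the LDP in (i) holds. We have just seen that (6) holds, so $\Phi_n(x)=J(x)-\ell_n+o(1)$. For $x>\sigma\sqrt{2\ell}$, Theorem 1(i) now gives $(J(x)-\ell_n)^+\to J(x)-\ell>0$. Hence $\ell_n\to\ell$. ∎

#### 3.2.3. Proof of Theorem 3

The formula
$$\Psi_\kappa(x)=\min_{\theta\in[0,1]}\big\{J((1-\theta)x)+q(\theta x/\kappa)^\alpha\big\}$$
shows that $\Psi_\kappa$ is an increasing bijection of $\mathbb R^+$. By Lemma 5, it suffices to prove that $R_{n,r}\to\Psi_{\kappa_r}$ for every $r\in[0,\infty]$.

For fixed $y>0$, one of the two costs $c_n(\pm yb)$ is at most $Q(yb)+\log2=a(qy^\alpha+o(1))$. Configurations with $k\le1$ thus give $\limsup R_{n,r}(x)\le\Psi_{\kappa_r}(x)$.

Conversely, $\log u=o(Q(u))$, so $c_n(u)\ge(1-o(1))Q(|u|)$ for $|u|>v$. Let $0<\eta<\min\{\alpha,1-\alpha\}$ and $f(y)=\min\{y^{\alpha-\eta},y^{\alpha+\eta}\}$. Potter's bounds (Bingham *et al.* (1987), Theorem 1.5.6) give

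$$c_n(u)\ge(1-\eta)\,q\,a\,f(|u|/b)\qquad\text{for all }|u|>v.$$

The function $f$ is increasing and concave, with $f(0)=0$, and hence subadditive. A configuration that reaches $x$ satisfies $w+\kappa_r\sum|u_l|/b\ge x$. Therefore

$$R_{n,r}(x)\ge\min_{0\le y\le x}\big\{J(x-y)+(1-\eta)\,q\,f(y/\kappa_r)\big\}.$$

The right-hand side tends to $\Psi_{\kappa_r}(x)$ as $\eta\to0$. ∎

#### 3.2.4. Proof of the equivalence in Remark 1

Since $nh_n=a_nv_n^2$, condition (7) means that $\mathbb P(|\varepsilon|\ge b_n)\le v_n^{-2}e^{-\lambda_na_n}$ for some $\lambda_n\to\infty$. It thus follows from (6) by taking $u=b_n$.

Conversely, assume (7). For $v_n<u\le b_n$, let $k\le n$ be the largest index such that $b_k\le u$. Then $u\le Cb_k$, and $k\to\infty$ uniformly in $u$. With $y=v_n/v_k\ge1$, we have $a_k\ge yu/(Cv_n)$. Hence

$$\frac{v_n}u\log\frac1{v_n^2\,\mathbb P(|\varepsilon|\ge u)}\ge\frac{v_n}u\,(\lambda_ka_k-2\log y)\ge y\Big(\frac{\lambda_k}C-2\Big)\to\infty.\qquad∎$$

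### 3.3. Proof of Corollary 1

Let $t\in\mathcal T_n$ and $f(z)=\mu(t-hz)K(z)$, so that $\mathbb E\mu_n(t)=N^{-1}\sum_if(z_i(t))$. The oscillation of $f$ on $[z_i(t)-1/N,\,z_i(t)]$ is at most $C\min\{1/N,(1+|z_i(t)|)^{-2}\}$. Summing over $i$ gives

$$\Big|\mathbb E\mu_n(t)-\int_{(t-1)/h}^{t/h}f\Big|\le CN^{-1/2}.$$

By Taylor's formula and (A4), this integral differs from $\mu(t)$ by at most

$$Ch^2\int z^2|K(z)|\,dz+C\int_{|z|>\rho/h}(1+h|z|)\,|K(z)|\,dz\le C\big(h^2+(h/\rho)^{m-1}\big).$$

Since $vN^{-1/2}=a^{-1/2}\to0$, we obtain $|\widetilde M_n-M_n|\le o(1)$. Such a deterministic perturbation does not affect an LDP with a good rate function. By (9), it does not affect Theorem 1 either. ∎

### 3.4. Proof of Proposition 1

We have $\{\mu\notin\mathcal C_n\}=\{\widetilde M_n>\delta\hat\sigma_n\}$. Write $\hat\sigma_n=\|(Y_i)\|_*$, where $\|\cdot\|_*$ is a seminorm satisfying $\|y\|_*^2\le Cn^{-1}\sum y_i^2$. Since $\mu$ is Lipschitz, $|\hat\sigma_n-\|(\varepsilon_i)\|_*|\le C/n$. Within each residue class of $i$ modulo $3$, the terms of $\|(\varepsilon_i)\|_*^2$ are i.i.d., and so are those of $\|(\xi_i)\|_*^2$. Fix a small $\eta>0$.

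The quantity $\|(\varepsilon_i)\|_*^2$ is an average of nonnegative terms of mean $\sigma^2$. Truncating them at a large fixed level and applying Hoeffding's inequality in each class, we get

$$\mathbb P(\hat\sigma_n<\sigma-\eta)\le Ce^{-cn}.$$

This is negligible, since $n/a=v^2/h$.

In the other direction,

$$\hat\sigma_n\le\|(\xi_i)\|_*+\Delta+C/n,\qquad\Delta=C\Big(\frac1n\sum_i\zeta_i^2\Big)^{1/2},$$

and $\mathbb E\Delta^2\to0$. The terms averaged in $\|(\xi_i)\|_*^2$ are bounded by $Cv^2$, have variance at most $Cv^2$, and have mean $\sigma^2+o(1)$. By Bernstein's inequality,

$$\mathbb P(\|(\xi_i)\|_*>\sigma+\eta)\le Ce^{-cn/v^2}=Ce^{-ca/h},$$

which is also negligible. In particular $\hat\sigma_n\to\sigma$ in probability. By Theorem 2 and Corollary 1, $\widetilde M_n\to\sigma\sqrt{2\ell}$ in probability, which settles the case $\delta^2<2\ell$.

Now let $\delta^2>2\ell$. Up to a negligible term, $\mathbb P(\mu\notin\mathcal C_n)$ is at most $\mathbb P(\widetilde M_n>\delta(\sigma-\eta))$. Letting $\eta\to0$ gives the upper bound.

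For the lower bound, put $M_n'=\sup_{\mathcal T_n}|G|$. By (11), (18) and $1/h=e^{O(a)}$, the sequences $M_n'$ and $\widetilde M_n$ are exponentially equivalent. So $M_n'$ obeys the LDP with rate function $J_\ell$. Moreover $M_n'$ is independent of $\Delta$, and $\mathbb P(\Delta\le\eta)\to1$. Put $x=\delta(\sigma+3\eta)+\eta$. The event $\{M_n'>x,\ \Delta\le\eta\}$ then has probability $e^{-a(J(x)-\ell+o(1))}$. On this event, outside a set of negligible probability,

$$\widetilde M_n>\delta(\sigma+3\eta)\ge\delta\hat\sigma_n.$$

Letting $\eta\to0$ completes the proof. ∎
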